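\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assu}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\NTM}{\phi^{\mathrm{NTM}}_{i,K,M,G}}
\newcommand{\hphi}{\widehat{\phi}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\eps}{\varepsilon}

\title{Equilibrium Approximation in Games on Graphs:\\ A Short Proof for the NTM Architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

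\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the universal approximation theorem of Hu, Long and Zhou for the Non-Trainable Modification (NTM) architecture in static games on graphs. One round of best responses is a uniform limit of NTM layers, so $k$ rounds are a uniform limit of $k$-layer networks, and the contraction property finishes the argument. No weight matrices, approximate iteration or geometric series are needed. The proof also covers a single message channel, an arbitrary initial action profile, and activations other than ReLU.

The original proof applies its hypotheses at points that may lie outside the action set; ours applies them only inside it. We recover the original bound under the original proof's implicit convention that $0$ is an admissible action, and show by an example that the bound is false at fixed width if this convention is simply dropped.
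\end{abstract}

\section{Introduction}

In a game on a graph, each player responds to the states and actions of its neighbors. A Nash equilibrium (NE) strategy may nevertheless depend on the states of all players, because responses propagate along edges. It is therefore natural to ask how well a neural network that communicates only along edges can approximate such a strategy.

Hu, Long and Zhou \cite{HLZ} introduced a network of this kind, the \textbf{Non-Trainable Modification (NTM)}. Their main theorem \cite[Theorem~3.5]{HLZ} concerns static games whose best response is a $\rho$-contraction that shallow networks can approximate. It bounds the error at depth $K$ by an arbitrarily small term plus a term of order $\rho^{K-1}$. The purpose of this paper is to prove that theorem more simply.

\smallskip
\noindent\textbf{Related Literature.}
The closest work is \cite[Appendix~A.1]{HLZ}, which contains the only earlier proof that we know. We keep its central idea: each vertex stores a state and an action, and each layer plays one round of best responses. Contractive updates already underlie the graph neural network of Scarselli et al.\ \cite{Sca}. More recently, best responses are unrolled into a weight-tied network in \cite{BRAID}, and are used in \cite{NT} to approximate equilibria locally. A geometric error recursion like that of \cite{HLZ} appears in \cite[Lemma~1]{WLW}, where accuracy at the states visited by the network is an explicit hypothesis.

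Our tools are standard in the study of deep narrow networks. Shifting a bounded variable so that one ReLU transmits it is used by Hanin and Sellke \cite{HS}. Passing uniform limits through a composition of layers is used repeatedly by Kidger and Lyons \cite{KL}. We claim neither device as new, and we prove what we need of both. Our counterexamples count affine pieces in the manner of Telgarsky \cite{Tel}.

\smallskip
\noindent\textbf{Main Contributions.}
\begin{enumerate}[(i)]
\item \textbf{A simpler proof.} We derive the theorem from one elementary inequality about compositions, without appealing to any earlier approximation result. The same argument lowers the required number of channels from two to one.
\item \textbf{The scope of the statement.} The original argument leaves two domain conditions implicit. Ours dispenses with one of them, and we show that the other cannot be omitted at fixed width. This discussion is not needed for the proof.
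\end{enumerate}

\noindent\textbf{Organization of the paper.}
Section~\ref{sec:games} recalls the game, the architecture and the result of \cite{HLZ}. Section~\ref{sec:express} states our theorem and examines its hypotheses, and Section~\ref{sec:conclusion} concludes. The complete proof of the theorem is Appendix~\ref{app:main}.

\smallskip
\noindent\textbf{Common notations.}
We write $[N]:=\{1,\dots,N\}$, and $\odot$ for the entrywise product. For a map $F$, we set $\|F\|_Z:=\sup_{z\in Z}\|F(z)\|_\infty$, and $\Lip(F)$ is its global Lipschitz constant for $\|\cdot\|_\infty$. Except in Remark~\ref{rem:activation}, $\sigma(t)=\max\{t,0\}$ is the ReLU, applied entrywise.

\section{Static Games on Graphs}\label{sec:games}

The setting is that of \cite[Sections~3.1--3.2]{HLZ}. Let $G$ be a simple connected undirected graph on $[N]$. Denote the set of neighbors of $p$ by $\cN(p)$, and let $\cN[p]:=\cN(p)\cup\{p\}$.

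\subsection{The Game Setup}

Player $p$ has a state $x^p\in\cX$ and takes an action $a^p\in\cA$, where $\cX\subset\R^{\din}$ and $\cA\subset\R^{\dout}$ are nonempty and compact. Its cost involves only the states and actions indexed by $\cN[p]$. Minimizing over $a^p$ gives the best response $A_p(x^{\cN[p]},a^{\cN(p)})\in\cA$. The joint best response is $A=(A_1,\dots,A_N):\cX^N\times\cA^N\to\cA^N$, and an NE is a map $\hphi:\cX^N\to\cA^N$ with $\hphi(x)=A(x,\hphi(x))$ for all $x$.

\begin{assu}[{\cite[Assumption~3.4]{HLZ}}]\label{assu}
Let $\rho\in(0,1)$, and let $M$ be a positive integer.
\begin{enumerate}[(i)]
\item For all $x\in\cX^N$ and $a,b\in\cA^N$, we have $\|A(x,a)-A(x,b)\|_\infty\le\rho\|a-b\|_\infty$.
\item For every $\delta>0$ and $p\in[N]$, the map $A_p$ is within $\delta$, uniformly on its domain, of a network
\[
\widetilde A_p=\sum_{r=1}^M\beta_{pr}\odot\sigma\big(\Lambda_{pr}(x^{\cN[p]},a^{\cN(p)})\big),
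\]
where $\beta_{pr}\in\R^{\dout}$ and the $\Lambda_{pr}$ are affine maps into $\R^{\dout}$.
\end{enumerate}
\end{assu}

By (i) and Banach's theorem, there is exactly one NE.

\subsection{The NTM Architecture}

\begin{defn}[{\cite[Definition~3.2]{HLZ}}]\label{defn:NTM}
Fix a hidden dimension $d$ and a channel width $M$. A \emph{hidden layer} is a map $F:(\R^d)^N\to(\R^d)^N$ given by
\begin{equation}\label{eqn:layer}
F(z)_p=\sum_{r=1}^M g_{pr}\odot\sigma\Big(\sum_{q\in\cN[p]}W_{pr,q}\,z_q+h_{pr}\Big)+b_p,\qquad p\in[N],
\end{equation}
with arbitrary $W_{pr,q}\in\R^{d\times d}$ and $g_{pr},h_{pr},b_p\in\R^d$. The network $\NTM:\R^{N\din}\to\R^{\dout}$ first applies an affine map $\R^{\din}\to\R^d$ at each vertex. It then applies $K-1$ hidden layers, and returns an affine function of the resulting blocks $(z_q)_{q\in\cN[i]}$. Each of these maps has its own parameters.
\end{defn}

Different output coordinates in \eqref{eqn:layer} use disjoint sets of parameters. Thus $F$ is a hidden layer exactly when, for each $p$, every scalar coordinate of $F(z)_p$ has the form
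\begin{equation}\label{eqn:scalar}
c_0+\sum_{r=1}^M c_r\,\sigma(\ell_r),\qquad c_0,\dots,c_M\in\R,\quad \ell_r\text{ affine in }(z_q)_{q\in\cN[p]}.
\end{equation}
Every hidden layer is globally Lipschitz.

\subsection{Existing Work: The Expressivity Result from \cite{HLZ}}\label{sec:existing}

Under Assumption~\ref{assu} with $M\ge2$ and $d=\din+\dout$, \cite[Theorem~3.5]{HLZ} asserts that for all $\delta>0$, $i$ and $K$, suitable parameters give
\begin{equation}\label{eqn:HLZ}
\|\NTM(x)-\hphi_i(x)\|_\infty\le\frac{\delta}{1-\rho}+\rho^{K-1}\|\hphi(x)\|_\infty,\qquad\forall x\in\cX^N.
\end{equation}

The proof there iterates both $A(x,\cdot)$ and $\widetilde A(x,\cdot)$ from $0$. It lists block matrices for the weights, checks that the network reproduces the second iteration, and compares the two iterations through a geometric series. Two conditions are used without being stated. First, $A(x,0)$ must be defined, that is, $0\in\cA$. Second, both parts of Assumption~\ref{assu} are applied at the iterates of $\widetilde A$, although $\widetilde A$ need not take values in $\cA^N$.

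\section{Expressivity Analysis by Composition}\label{sec:express}

\subsection{The Universal Approximation Theorem}

The following theorem is proved in Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
Let Assumption~\ref{assu} hold with $M\ge1$, and let $d=\din+\dout$. For every $a_0\in\cA^N$, $\eps>0$, $i\in[N]$ and $K\ge1$, there are parameters such that
\begin{equation}\label{eqn:main}
\|\NTM(x)-\hphi_i(x)\|_\infty\le\eps+\rho^{K-1}\|\hphi(x)-a_0\|_\infty,\qquad\forall x\in\cX^N.
\end{equation}
In particular, if $0\in\cA$, the choice $a_0=0$ and $\eps=\delta/(1-\rho)$ gives \eqref{eqn:HLZ}.
\end{thm}

The simplification comes from using a freedom already present in Definition~\ref{defn:NTM}: the layers need not be equal. We choose them from the output backwards, making each one accurate enough for those that follow it. There is then no need to track how errors accumulate, or where the hidden values lie. Contractivity plays no part in building the network. It is used once, at the end, for the exact best response.

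\begin{rem}[Other activations]\label{rem:activation}
The proof needs only that $\sigma$ is Lipschitz and that one neuron approximates the identity on bounded sets. The theorem therefore holds for every Lipschitz $\sigma$ with a nonzero derivative at some point $t_0$, such as $\tanh$. Indeed, as in \cite[Lemma~4.1]{KL}, $[\sigma(t_0+ht)-\sigma(t_0)]/[h\sigma'(t_0)]\to t$ uniformly on bounded sets as $h\to0$.
\end{rem}

\subsection{The Role of the Hypotheses}

This subsection checks that Theorem~\ref{thm:main} gives up nothing in comparison with \cite{HLZ}, however the conditions of Section~\ref{sec:existing} are understood.

\smallskip
\noindent\textbf{Action sets that omit the origin.}
If $\cA$ is a product of intervals, let each coordinate of $a_0$ be the point of its interval nearest to $0$. Then $\|\hphi(x)-a_0\|_\infty\le\|\hphi(x)\|_\infty$, and \eqref{eqn:HLZ} again follows from \eqref{eqn:main}. For general $\cA$, taking $a_0$ of least norm gives \eqref{eqn:HLZ} with its last term doubled. Proposition~\ref{prop:examples}(a) below shows that this factor $2$ is optimal.

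\smallskip
\noindent\textbf{Width depending on the tolerance.}
In \cite{HLZ}, the width in Assumption~\ref{assu}(ii) is that of the architecture. One may prefer to let it grow as $\delta$ decreases. Our proof applies to this reading too, and no condition on $\cA$ remains (Appendix~\ref{app:width}).

\begin{prop}\label{prop:width}
Let Assumption~\ref{assu} hold with a width that may depend on $\delta$, and let $d=\din+\dout$. For all $\delta>0$, $i\in[N]$ and $K\ge1$, the bound \eqref{eqn:HLZ} is achieved for every sufficiently large $M$.
\end{prop}

\noindent\textbf{A single tolerance.}
Suppose that only one network $\widetilde A$, of width $M$ and error $\delta$, is available. Suppose also, as the argument of \cite{HLZ} does, that the estimates (i) and (ii) are valid at the iterates $u_0=0$, $u_{k+1}=\widetilde A(x,u_k)$. As in Step~1 of Appendix~\ref{app:main}, the map $(x,a)\mapsto(x,\widetilde A(x,a))$ agrees with a hidden layer for $x\in\cX^N$, and we repeat this layer $K-1$ times. The errors $e_k:=\|u_k-\hphi(x)\|_\infty$ satisfy $e_{k+1}\le\delta+\rho e_k$, which gives \eqref{eqn:HLZ} with the same $M$ and $\delta$. Without the supposition on the iterates, this version is false, by part (b) of the next result (Appendix~\ref{app:examples}).

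\begin{prop}\label{prop:examples}
Let $G$ be a single edge, $i=1$ and $d=\din+\dout$.
\begin{enumerate}[(a)]
\item There is a game with $0\notin\cA$ and $\|\hphi(x)\|_\infty\equiv1$, satisfying Assumption~\ref{assu} with $\rho=\frac12$ and $M=32$, for which every NTM with this width and $K=2$ has error at least $1$ at some state. Hence \eqref{eqn:HLZ} fails for $\delta<\frac14$.
\item There is a game with $0\in\cA$, satisfying Assumption~\ref{assu}(i), and satisfying (ii) with $M=2$ for one value of $\delta$, for which no NTM with this width and $K=3$ achieves \eqref{eqn:HLZ} with that $\delta$.
\end{enumerate}
\end{prop}

\section{Conclusion and Future Studies}\label{sec:conclusion}

The universal approximation property of NTM follows because uniform approximability by layers survives composition. The argument needs one channel, but it still stores a state and an action at each vertex. It therefore does not cover the architecture with $d=1$ used in the experiments of \cite{HLZ}, and it would be interesting to identify the equilibria which that architecture approximates. A second question is to bound the width in Proposition~\ref{prop:width} in terms of the regularity of $A$.

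\appendix

\section{Proofs of Theorems and Propositions}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Identify $(x,a)$ with the hidden vector whose $p$-th block is $(x^p,a^p)\in\R^d$. On $Z:=\cX^N\times\cA^N$, define
\[
T:Z\to Z,\qquad T(x,a):=(x,A(x,a)).
\]

\noindent\textbf{Step 1: $T$ is a uniform limit on $Z$ of hidden layers.}
It suffices to approximate each scalar coordinate by an expression \eqref{eqn:scalar}. For an action coordinate, this is Assumption~\ref{assu}(ii). A state coordinate $t$ equals $\sigma(t+R)-R$ for a large constant $R$, since $\cX$ is bounded.

\smallskip
\noindent\textbf{Step 2: $T^k$ is a uniform limit on $Z$ of compositions of $k$ hidden layers.}
This is trivial for $k=0$. Assume it for $k$. If $H$ is a composition of $k$ hidden layers and $F$ is one more, then inserting $H\circ T$ and using $T(Z)\subset Z$ gives
\[
\|H\circ F-T^{k+1}\|_Z\le\Lip(H)\,\|F-T\|_Z+\|H-T^k\|_Z.
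\]
Choose $H$ to make the last term small, and then choose $F$ by Step~1 to make the other term small.

\smallskip
\noindent\textbf{Step 3: Conclusion.}
Take a composition $H$ of $K-1$ hidden layers with $\|H-T^{K-1}\|_Z\le\eps$. On $\{x\}\times\cA^N$, the map $T$ is a $\rho$-contraction with fixed point $(x,\hphi(x))$. Therefore
\[
\|H(x,a_0)-(x,\hphi(x))\|_\infty\le\eps+\rho^{K-1}\|a_0-\hphi(x)\|_\infty.
\]
The NTM that sends $x^p\mapsto(x^p,a_0^p)$, applies $H$, and returns the action part of block $i$ satisfies \eqref{eqn:main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:width}}\label{app:width}

\begin{proof}
The preceding proof selects only $K-1$ layers. If their widths differ, we add zero channels until all have any prescribed larger width. This settles the case $0\in\cA$.

Otherwise, choose a cube $B=[-R,R]^{\dout}\supset\cA$. Each scalar coordinate $f$ of $A_p$ is continuous by (ii), and is $\rho$-Lipschitz in $a^{\cN(p)}$ by (i). Following McShane \cite{McS}, set
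\[
\bar f(x,b):=\min\Big\{R,\ \min_{a\in\cA^N}\big[f(x,a)+\rho\|b^{\cN(p)}-a^{\cN(p)}\|_\infty\big]\Big\},\qquad b\in B^N.
\]
This function extends $f$, is continuous, and takes values in $[-R,R]$. It depends only on $(x^{\cN[p]},b^{\cN(p)})$ and is $\rho$-Lipschitz in $b$. The resulting map $\bar A:\cX^N\times B^N\to B^N$ thus satisfies (i) and has the same fixed point $\hphi$. It satisfies (ii) with variable width, because linear combinations of ReLUs of affine functions are dense in $C(Q)$ for every compact subset $Q$ of a Euclidean space \cite{LLPS}. Since $0\in B$, the first case applies to $\bar A$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

\begin{proof}
We specify the best responses $A_1,A_2$; they arise from the costs $\|a^p-A_p\|_2^2$. Write $t:=x^1$. Along the line $x=(t,0)$, an NTM is continuous and piecewise affine, with at most
\begin{equation}\label{eqn:pieces}
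(2dM+1)^{K-1}
\end{equation}
pieces. Indeed, a hidden layer contains $2dM$ scalar ReLUs, and each adds at most one breakpoint to an interval on which the input of that layer is affine.

\smallskip
\noindent\textbf{Part (a).}
Let $\cX=\{0,\dots,479\}$ and $\cA=\{-1,0,1\}\times\{-1,1\}^4$, so that $d=6$. For $u=(u_0,\dots,u_4)\in\cA$, put
\[
\tau(u):=\sum_{j=1}^4 2^{j-2}(u_j+1)\in\{0,\dots,15\}.
\]
Let $s(n):=(-1)^n$ for $0\le n\le29$, and $s(n):=0$ for all other integers. Let $A_2$ be the unique $u\in\cA$ with $u_0=0$ and $\tau(u)=\lfloor t/30\rfloor$, and let
\[
A_1:=\big(s(t-30\,\tau(a^2)),1,1,1,1\big).
\]

If $\tau(a^2)=\tau(b^2)$, then $A(x,a)=A(x,b)$. Otherwise $\|a-b\|_\infty=2$, and at most one of the two values of $s$ is nonzero. Hence (i) holds with $\rho=\frac12$.

The piecewise affine interpolant of $s$ is a combination of the $32$ functions $\sigma(\cdot-j)$, $-1\le j\le30$, and $\tau$ is affine. Constants are multiples of $\sigma(1)$. On $\cX$, each coordinate of $A_2$ is a combination of $\sigma(1)$ and the $15$ steps $\sigma(t-30m+1)-\sigma(t-30m)$, $m\in[15]$. Hence (ii) holds with $M=32$ and zero error.

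The equilibrium has $\hphi_1(x)=((-1)^t,1,1,1,1)$ and norm $1$. Suppose that an NTM has error less than $1$ at every state. Its first output then alternates in sign at $t=0,\dots,479$. Each of the $479$ intervals $(n,n+1)$ therefore contains a point where the slope has sign $(-1)^{n+1}$, which requires at least $479$ pieces. For $K=2$, \eqref{eqn:pieces} allows only $385$.

\smallskip
\noindent\textbf{Part (b).}
Let $\rho=10^{-7}$, $\delta=\rho^2$ and $\gamma(v):=(v,\delta v^2)$. Take $\cX=[0,1]$ and $\cA=\gamma([0,1])$, so that $0\in\cA$ and $d=3$. Define
\[
A_2:=\gamma(t),\qquad A_1:=\gamma(\rho v^2/2)\quad\text{when player 2 plays }\gamma(v).
\]
Since $\|\gamma(v)-\gamma(v')\|_\infty=|v-v'|$ on $[0,1]$, part (i) holds. Let $w=\delta v^2$ be the second coordinate of player 2's action. The networks $\widetilde A_2=(\sigma(t),0)$ and $\widetilde A_1=(\frac{\rho}{2\delta}\sigma(w),0)$ have error at most $\delta$.

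For $K=3$, the right-hand side of \eqref{eqn:HLZ} is at most $3\rho^2$. By \eqref{eqn:pieces}, an NTM with $M=2$ is affine on some subinterval of $[0,1]$ of length $\lambda=1/169$. The first coordinate of $\hphi_1$ is $\rho t^2/2$. Its second difference over the endpoints and midpoint of this interval is $\rho\lambda^2/4$, whereas that of the network vanishes. At one of these three points, the error is therefore at least $\rho\lambda^2/16>3\rho^2$.
\end{proof}

\end{document}
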